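# Parallel derandomization with black-box positive estimators of arbitrary degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alon & Srinivasan showed that the method of conditional probabilities can be run in NC on an estimator with superpolynomially many terms, if the terms are non-negative and of logarithmic degree. We ask how the parallel time depends on the degree $k$, for deterministic algorithms that can only query the estimator, polynomially many times per round. The answer is different for the two kinds of integer programs they studied. We take the error, the query tolerance and the nonzero probabilities to be at least inverse polynomial, and ignore polylogarithmic factors.

For *packing* programs, $k$ rounds suffice, and $k$ rounds are necessary even if arbitrary linear functions of the estimator can be computed exactly. For *minimax* programs, in which one variable must be chosen from each group, $k^2$ rounds suffice. With at least $16k^2$ groups, $k^2$ rounds are necessary if each round reveals only its best candidate, and $k^{4/3}$ are necessary if it reveals the approximate values of all candidates. In particular, every positive estimator of polylogarithmic degree that can be evaluated in NC can be derandomized in NC, and no black-box method reaches higher degrees.

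**Keywords.** De-randomization, parallel algorithms, pessimistic estimators, conditional probabilities, small-bias spaces, integer programming, oracle lower bounds.

## 1 Introduction

The method of conditional probabilities turns a bound on an expectation into a search procedure. Given a *pessimistic estimator* $F$ (Raghavan [19]), it fixes the random variables one after another and never lets the conditional expectation of $F$ rise. All that it needs from $F$ is a subroutine for these expectations. Parallel versions of the method usually need more. Those of Luby [13], Berger & Rompel [5] and Motwani, Naor & Naor [15] work from a list of the terms of $F$, and so can afford only polynomially many terms.

Alon & Srinivasan [3] found a setting in which no list is needed. Their estimators are sums of elementary symmetric polynomials $S_k$. Building on Alon & Naor [2], they observed that a small-bias space preserves the expectation of each term to within a small *relative* error. Since the terms are non-negative, it then preserves the sum, however long the sum is. The space has size exponential in the degree $k$, so this gives NC algorithms for $k=O(\log N)$, where $N$ is the number of variables.

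This argument never looks inside $F$. That suggests a question which, to our knowledge, has not been asked: *if all we know is that $F$ has non-negative coefficients and degree $k$, how much parallel time does it take to derandomize it?*

**Definition 1** *A positive estimator of degree $k$ is a multilinear polynomial $F$ of degree at most $k$, with non-negative coefficients, in one of two settings.*

*(i) Packing. The variables are $x_1,\dots,x_N$, and a point is any $q\in[0,1]^N$.*

*(ii) Minimax. The $N$ variables $x_{i,j}$ are divided into groups $i=1,\dots,\ell$, and no monomial contains two variables of one group. A point is any $q\ge0$ with $\sum_j q_{i,j}=1$ for all $i$.*

In both settings, $F(q)$ is the expectation of $F$ under the independent randomized rounding of $q$. We are given a point $p$, and we seek an integral point that is as good as the random rounding of $p$, up to a factor $1+\epsilon$. In the packing setting a linear objective must be preserved too. Section 3 has the precise definitions.

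We describe our results here for $N^{C}$ queries per round, answered with relative error $N^{-C}$, where $C$ is a large constant. We assume that $\epsilon\ge N^{-O(1)}$ and that $k$ is at least a large multiple of $\log N$.

For packing, let $p_{\min}$ be the least nonzero entry of $p$, and assume that $N^{-O(1)}\le p_{\min}\le 1/2$. We show that
$$O\Big(\frac{k\log(1/p_{\min})}{\log N}\cdot\log\frac{k\log(2/p_{\min})}{\epsilon}\Big)$$
rounds suffice (Theorem 1). This is optimal except for the last factor, for $N\ge 4k/p_{\min}$ and $\epsilon\le 1/4$. The lower bound holds even for algorithms that obtain arbitrary linear functions of the coefficients of $F$ exactly (Theorem 2).

For minimax programs we show that
$$O(k^2/\log N)$$
rounds suffice (Theorem 3). Both of our algorithms follow the usual pattern: each round lists some candidates and learns only which one is best. For algorithms of this kind, $\Omega(k^2/\log^2N)$ rounds are necessary when $\ell\ge16k^2$ (Theorem 4). An algorithm that learns the approximate values of *all* its candidates still needs
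$$\Omega\big((k/\log N)^{4/3}\big)$$
rounds (Theorem 5). We have not determined the exponent for this last kind of algorithm, but it is larger than the exponent for packing. Thus the equality constraints of a minimax program make black-box derandomization polynomially slower. A randomized algorithm, by Markov's inequality, needs only one round.

Much has been done since [3] for estimators whose structure is visible. Mahajan, Ramos & Subrahmanyam [14], Sivakumar [21] and Giliberti & Harris [10] handle tests computed by small automata that read the variables once. Srinivasan [22] treats packing and covering programs, and Ghaffari, Grunau & Rozhoň [9] obtain work-efficient algorithms for linear constraints. These results remove the restriction on the degree for the tail bounds of an explicitly given integer program. Harris [11] handles lists of polynomially many functions of polylogarithmically many variables each. None of these methods applies to a positive estimator about which nothing else is known, and we know of no earlier black-box algorithm for superlogarithmic degree. Our lower bounds, in turn, concern black-box algorithms only. They do not say that any explicit program is hard.

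Several of our tools are borrowed. Lemma 1 is the bit-by-bit rounding of [15, 3]. The walk in Section 5 is a form of the polarizing walk of Chattopadhyay, Hatami, Hosseini & Lovett [8], and small pseudorandom steps are also the basis of [9]. Theorem 4 uses an orthogonalizing adversary of the kind familiar from convex optimization (see Nemirovski [17]), and Theorem 5 uses Maurey's sampling argument [18]. Round lower bounds for parallel search go back to Karp, Upfal & Wigderson [12]; Anari, Gao & Rubinstein [4] prove one for counting oracles. Those bounds do not involve the degree.

## 2 Preliminaries

**Notation.** Logarithms are to base 2. We write $u\circ r$ for the coordinatewise product of two vectors, and $r^t$ for a coordinatewise power. $S_k$ is the $k$th elementary symmetric polynomial. We assume that $1\le k\le N$ and $0<\epsilon\le1/2$. For a multilinear polynomial $P$, let $\|P\|$ be the sum of the absolute values of its coefficients. This norm is multiplicative on polynomials in disjoint sets of variables.

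We first recall small-bias spaces (Naor & Naor [16]; Alon, Goldreich, Håstad & Peralta [1]).

**Fact 1** *For $0<\rho<1$, a multiset $\Omega\subseteq\{-1,1\}^N$ of size $\mathrm{poly}(N/\rho)$ with the following property can be constructed in time $\mathrm{polylog}(N/\rho)$ on $\mathrm{poly}(N/\rho)$ processors. If $\sigma$ is uniform in $\Omega$ and $I\ne\emptyset$, then $|E\prod_{i\in I}\sigma_i|\le\rho$, and this expectation is zero if $|I|\le2$. Hence $E\,P(\sigma)$ is within $\rho\|P\|$ of the constant term of $P$, for every multilinear $P$.*

To get the exact zeros, multiply a sample from the space of [1] coordinatewise by an independent sample from a pairwise independent space of size at most $2N$.

The next fact is classical; see [7].

**Fact 2** *Let $K\subseteq\mathbb R^M$ be compact and convex, and let $a$ be its centroid within its affine hull. If $y\in K$, then $a+(a-y)/M\in K$.*

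Finally we record Maurey's argument [18].

**Fact 3** *Let $y$ be a convex combination of vectors of squared length at most $D$ in a Euclidean space. For every vector $z$ and every integer $\tau\ge1$, some average $y'$ of $\tau$ of these vectors, with repetitions allowed, satisfies $|z-y'|^2\le|z-y|^2+D/\tau$.*

Indeed, the average of $\tau$ independent samples has mean $y$ and variance at most $D/\tau$.

## 3 Estimator problems and oracles

We study the following two problems.

**The packing estimator problem.** Given a point $p$ and a vector $c\ge0$, find $x\in\{0,1\}^N$ with
$$F(x)-c\cdot x\le(1+\epsilon)F(p)-c\cdot p .$$

**The minimax estimator problem.** Given a point $p$, find an integral point $x$ with $F(x)\le(1+\epsilon)F(p)$.

To see how these arise, recall that if $r_1,\dots,r_n\in[0,1]$ have sum at least $d\ge k$, then $S_k(r)\ge\binom dk$ (Schmidt, Siegel & Srinivasan [20]). For a minimax program, one sums $S_k(\cdot)/\binom dk$ over the constraints; any $x$ with $F(x)<1$ then has all its loads below $d$. For a packing program with objective $c$, one multiplies such a sum by $\sum_i c_i$. If $c\cdot p>(1+\epsilon)F(p)$, a solution of the packing estimator problem is then feasible, and has value at least $c\cdot p-(1+\epsilon)F(p)$.

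**Definition 2** *In each round, a deterministic algorithm submits at most $M$ queries to one of the following oracles.*

*(i) The linear oracle. A query is a linear function of the coefficients of $F$. It is answered exactly.*

*(ii) The value oracle with tolerance $\delta$. A query is a point $q$. The answer is a number $\tilde F(q)$ with $|\tilde F(q)-F(q)|\le\delta F(q)$.*

*(iii) The selection oracle with tolerance $\delta$. A query is a point $q$ together with a real offset $\omega$. The oracle forms numbers $\tilde F(q)$ as in (ii). It reveals only one query that minimizes $\tilde F(q)+\omega$, and the number $\tilde F(q)$ for that query.*

*The algorithm must succeed however the oracle chooses its errors and breaks ties.*

Each oracle can simulate the next one. The selection oracle performs the basic step of [3]: evaluate the estimator over a small sample space and keep the best point. Our algorithms use only this oracle. Our lower bounds allow unlimited computation between rounds.

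## 4 Packing estimators

A small-bias space of polynomial size gives a small *additive* error on every term, whatever its degree. The difficulty is that a term of degree $k$ may have expectation $p_{\min}^k$, which such an error swamps. We will therefore write each random bit as the AND of many bits that are almost surely 1, and fix one layer of these bits at a time. Within a layer, no term has an expectation much below its maximum.

We begin with the additive statement. Let $\Omega$ be as in Fact 1.

**Lemma 1** *Let $u,r\in[0,1]^N$, with $2^br$ integral. Let $H(y)=F(y)-c'\cdot y$ for a given vector $c'$. In $b$ rounds of $|\Omega|$ selection queries we can find $z\in\{0,1\}^N$ with*
$$H(u\circ z)\le H(u\circ r)+b(\rho+2\delta)F(u).$$

PROOF. Suppose that the entries of $r$ are multiples of $2^{-j}$, where $j\ge1$. Put $d_i=2^{-j}$ if $r_i$ is an odd multiple, and $d_i=0$ otherwise. For $\sigma\in\Omega$, the vector $r'=r+d\circ\sigma$ lies in $[0,1]^N$, and its entries are multiples of $2^{1-j}$.

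For any set $I$, the polynomial $\prod_{i\in I}(r_i+d_i\sigma_i)$ has constant term $\prod_{i\in I} r_i$ and norm $\prod_{i\in I}(r_i+d_i)\le1$. The coefficients of $F$ are non-negative and $E\,r'=r$, so
$$E\,H(u\circ r')\le H(u\circ r)+\rho F(u).$$
Submit all the points $u\circ r'$, with offsets $-c'\cdot(u\circ r')$. The value of $F$ is at most $F(u)$ at each of them. Hence the selected point is within $2\delta F(u)$ of the least value of $H$. Repeat this for $j=b,b-1,\dots,1$. □

Now set to zero all variables with $p_i=0$. Let $\Lambda=\lceil\log(2/p_{\min})\rceil$, and let $L\ge\log(N\Lambda/\epsilon)$ be a parameter. Define
$$T=\Lambda\lceil k/L\rceil,\qquad b=\lceil\log(16kT/\epsilon)\rceil,$$
and let $r_i$ be $p_i^{1/T}$ rounded up to a multiple of $2^{-b}$. Since $p_i^{1/T}\ge2^{-1/\lceil k/L\rceil}\ge1/2$, we have
$$r_i^k\ge2^{-L},\qquad p_i\le r_i^T\le(1+2^{1-b})^Tp_i. \tag{1}$$
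So the point $y_0=r^T$ satisfies $c\cdot y_0\ge c\cdot p$ and $F(y_0)\le e^{\epsilon/8}F(p)\le(1+\epsilon/4)F(p)$.

In stage $t=1,\dots,T$ we choose $z_t\in\{0,1\}^N$ and put
$$y_t=r^{T-t}\circ z_1\circ\cdots\circ z_t .$$
Let $u=r^{T-t}\circ z_1\circ\cdots\circ z_{t-1}$, so that $y_{t-1}=u\circ r$ and $y_t=u\circ z_t$. The key point is that, by (1),
$$F(u)\le2^LF(y_{t-1}).$$
Let $\theta_t=1+\frac\epsilon2(1-t/T)$, and obtain $z_t$ from Lemma 1 with $c'=c/\theta_t$. Note that $T\le 2^L$ and $b=O(L)$. So for $\rho=2^{-CL}$ and $\delta\le2^{-CL}$, with $C$ a large absolute constant, we have $2b(\rho+2\delta)2^L\le\epsilon/(2T)$. Therefore
$$\theta_tF(y_t)-c\cdot y_t\;\le\;\Big(\theta_t+\frac{\epsilon}{2T}\Big)F(y_{t-1})-c\cdot y_{t-1}\;=\;\theta_{t-1}F(y_{t-1})-c\cdot y_{t-1}.$$
The point $x=y_T$ is integral, and
$$F(x)-c\cdot x\le(1+\epsilon/2)(1+\epsilon/4)F(p)-c\cdot p\le(1+\epsilon)F(p)-c\cdot p.$$
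We have used $Tb$ rounds, and have proved

**Theorem 1** *Let $\Lambda=\lceil\log(2/p_{\min})\rceil$ and $L\ge\log(N\Lambda/\epsilon)$. The packing estimator problem of degree $k$ can be solved in*
$$O\big(\lceil k/L\rceil\,\Lambda\,\log(k\Lambda/\epsilon)\big)$$
*rounds of $2^{O(L)}$ selection queries, with any tolerance $\delta\le2^{-CL}$. Here $C$ is an absolute constant.*

We next show that this is nearly optimal. The reason is that a round of linear queries can lower the algorithm's upper bound on a coefficient by a factor of at most $M+1$.

**Lemma 2** *Let $P$ be a polytope of non-negative vectors, and let $B$ be a linear map from its ambient space to $\mathbb R^M$. There is a vector $a$ such that $P'=\{f\in P:Bf=a\}$ is nonempty and, for every coordinate $I$,*
$$\max_{f\in P'}f_I\ \ge\ \frac1{M+1}\max_{f\in P}f_I.$$

PROOF. Let $a$ be the centroid of $B(P)$, and let $f\in P$. By Fact 2, some $f'\in P$ has $Bf'=a+(a-Bf)/M$. Then $(f+Mf')/(M+1)$ lies in $P'$, and it is coordinatewise at least $f/(M+1)$. □

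Take all $p_i$ equal to $\pi\le1/2$, and suppose that $N\ge4k/\pi$ and $\epsilon\le1/4$. Let $c_i=1/(\pi N)$, and consider the estimators
$$F=\frac12+\sum_{|I|=k}f_I\prod_{i\in I}x_i,\qquad f\ge0,\quad\sum_If_I=\frac{\pi^{-k}}2 .$$
All of them have $F(p)=c\cdot p=1$. Answer each round by Lemma 2, where $P$ is the set of vectors $f$ consistent with the previous answers. After $T$ rounds, for every $I$, some consistent $f$ has $f_I\ge\pi^{-k}/(2(M+1)^T)$.

The output $x$ must satisfy $F(x)\le c\cdot x+1/4$ for every consistent $f$. Since $F(x)\ge1/2$, it has at least $\pi N/4\ge k$ ones. Choose $I$ among these. Since $c\cdot x\le1/\pi$, every consistent $f$ has $f_I\le1/\pi$. Thus $(M+1)^T\ge\pi^{1-k}/2$.

The same argument applies in the minimax setting. Take $k$ groups of two variables, let $p$ be uniform, and let $F$ be any non-negative combination, of total weight $2^k$, of the $2^k$ monomials that take one variable from each group. Then $F(p)=1$, and the output can be made to have $F(x)\ge2^k/(M+1)^T$. We get

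**Theorem 2** *Consider algorithms that make $M$ linear queries per round.*

*(a) If all $p_i$ equal $\pi\le1/2$, $N\ge4k/\pi$ and $\epsilon\le1/4$, then the packing estimator problem of degree $k$ requires at least $\big((k-1)\log(1/\pi)-1\big)/\log(M+1)$ rounds.*

*(b) With at least $k$ groups of two variables and uniform $p$, the minimax estimator problem of degree $k$ requires at least $(k-1)/\log(M+1)$ rounds.*

## 5 Minimax estimators

In Section 4 a variable could fall to zero in one stage, while no variable ever rose by much. Within a group, what one variable loses the others must gain. So we now take steps that are small in both directions, and the resulting motion is diffusive.

Let $L\ge\log(N/\epsilon)$ and $\eta=1/(4\lceil k/L\rceil)$. Given a point $y$ and a sample $\sigma\in\Omega$, with one sign for each variable, define
$$\zeta_{i,j}=\sigma_{i,j}-\sum_hy_{i,h}\sigma_{i,h},\qquad y'_{i,j}=y_{i,j}(1+\eta\zeta_{i,j}). \tag{2}$$
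Since $|\eta\zeta_{i,j}|\le1/2$ and $\sum_jy_{i,j}\zeta_{i,j}=0$, the vector $y'$ is again a point. We measure the distance of $y$ from being integral by
$$\psi_i(y)=\sum_j\sqrt{y_{i,j}}-1\ \ge 0,\qquad\Psi(y)=\sum_i\psi_i(y).$$

**Lemma 3** *$E\,F(y')\le(1+\rho2^L)F(y)$, and $E\,\Psi(y')\le(1-\eta^2/40)\Psi(y)$.*

PROOF. Step (2) multiplies a monomial by at most $k$ factors $1+\eta\zeta_{i,j}$. These belong to different groups, so they involve disjoint sets of signs. Their product has constant term 1 and norm at most $(1+2\eta)^k\le2^L$. Fact 1 gives the first claim.

For $|s|\le1/2$ we have
$$\sqrt{1+s}=1+\frac s2-\frac{s^2}{2(1+\sqrt{1+s})^2}\le1+\frac s2-\frac{s^2}{10}.$$
Also $E\zeta_{i,j}=0$ and $E\zeta_{i,j}^2\ge(1-y_{i,j})^2$, by pairwise independence. Hence
$$E\,\psi_i(y')\le\psi_i(y)-\frac{\eta^2}{10}\sum_j\sqrt{y_{i,j}}\,(1-y_{i,j})^2 .$$
At most one $y_{i,j}$ exceeds $1/2$, and its square root is at most 1. So the last sum is at least $\psi_i(y)/4$. □

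The algorithm first obtains $A=\tilde F(p)$. If $A=0$ then $F(p)=0$, and any integral point supported on $p$ will do. Otherwise define
$$\mu_t=\frac{\epsilon A}{16N}\Big(1-\frac{\eta^2}{40}\Big)^{-t},\qquad\Phi_t=F+\mu_t\Psi,\qquad T=\Big\lceil\frac{40}{\eta^2}\ln\frac{512Nk}{\epsilon^2}\Big\rceil .$$
Start at $y_0=p$. In round $t$, submit all the points $y'$ obtained from $y_{t-1}$ by (2), with offsets $\mu_t\Psi(y')$, and let $y_t$ be the selected point. By Lemma 3,
$$\Phi_t(y_t)\le\frac{1+\delta}{1-\delta}\,(1+\rho2^L)\,\Phi_{t-1}(y_{t-1}).$$
Since $T\le2^{O(L)}$, taking $\rho=2^{-CL}$ and $\delta\le2^{-CL}$ makes the product of all these factors at most $1+\epsilon/8$. Also $\Psi(p)\le N$ and $F(p)/2\le A\le2F(p)$. So $\Phi_0(p)\le(1+\epsilon/8)F(p)$, and
$$\Phi_T(y_T)\le(1+\epsilon/3)F(p)\le4A .$$
It follows that $F(y_T)\le(1+\epsilon/3)F(p)$ and $\Psi(y_T)\le4A/\mu_T\le\epsilon/(8k)$.

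Let $x$ choose a largest entry of $y_T$ in each group. If this entry is $m_i$, then $1+\psi_i\ge\sum_jy_{i,j}/\sqrt{m_i}=1/\sqrt{m_i}$. Thus $x\le(1+\epsilon/(8k))^2y_T$ coordinatewise. By positivity,
$$F(x)\le e^{\epsilon/4}(1+\epsilon/3)F(p)\le(1+3\epsilon/4)F(p).$$
This gives

**Theorem 3** *Let $L\ge\log(N/\epsilon)$. The minimax estimator problem of degree $k$ can be solved in*
$$O\big(\lceil k/L\rceil^2\log(N/\epsilon)\big)$$
*rounds of $2^{O(L)}$ selection queries, with any tolerance $\delta\le2^{-CL}$. Here $C$ is an absolute constant.*

The computation between rounds is simple. In Section 4, all the points have $O(Tb)$-bit entries. In the present algorithm, after each round, we truncate all entries but the largest of each group to $C'L$ significant bits, and give the remainder to the largest. We compute the square roots in the offsets to the same precision. Since $\mu_T\le2^{O(L)}A$, each round then incurs an additional error of $2^{-\Omega(C'L)}F(p)$. For a large constant $C'$, the slack above absorbs these errors. Taking $L=\Theta(\log N)$, we obtain

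**Corollary 1** *Suppose that a positive estimator has degree $\log^{O(1)}N$, and can be evaluated in NC to within any prescribed inverse-polynomial relative error. Then its estimator problem is in NC, for $\epsilon\ge N^{-O(1)}$ and, in the packing setting, $p_{\min}\ge N^{-O(1)}$.*

As an example, let $u_1,\dots,u_N$ be rational vectors, and consider the $k$th elementary symmetric function of the eigenvalues of $\sum_ix_iu_iu_i^{\mathsf T}$. By the Cauchy–Binet formula this is a positive estimator, whose coefficients are squared volumes. It is a coefficient of a characteristic polynomial up to sign, so it can be evaluated in NC [6]. The estimators $S_k$ correspond to orthogonal vectors. Corollary 1 covers any non-negative combination of polynomially many such functions, of polylogarithmic degree.

## 6 Lower bounds for minimax estimators

Throughout this section there are $\ell\ge16k^2$ groups of two variables, and $p$ is uniform. We let $L\ge\max\{1,\log k\}$, $M\le2^L$ and $2^{-L}\le\delta<1$. We ask only that the output satisfy
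$$F(x)\le2^LF(p). \tag{3}$$

Identify a point with the vector $q\in[-1,1]^\ell$ given by $q_i=x_{i,1}-x_{i,2}$. We use the inner product $\langle u,v\rangle=\frac1\ell\sum_iu_iv_i$ and its norm $|\cdot|$. Thus $p$ is the origin, every point has norm at most 1, and the integral points have norm exactly 1.

Our hard estimators are built from $S_k$, like those of [3].

**Lemma 4** *For every $v$ with $|v|\le1$, there is a positive estimator $W_v$ of degree $k$ such that, at every point $q$,*
$$\tfrac12\,(2+\langle v,q\rangle)^k\le W_v(q)\le(2+\langle v,q\rangle)^k .$$

PROOF. Let $s=\frac1\ell\sum_i|v_i|\le1$, and put
$$g_i=2-s+|v_i|+v_iq_i,\qquad W_v=k!\,\ell^{-k}S_k(g_1,\dots,g_\ell).$$
Since $x_{i,1}+x_{i,2}=1$, we can write $g_i$ as a linear form in $x_{i,1},x_{i,2}$ with coefficients $2-s+|v_i|\pm v_i\ge1$. So $W_v$ is a positive estimator.

The average of the $g_i$ is $2+\langle v,q\rangle$. Hence $W_v(q)$ equals $(2+\langle v,q\rangle)^k$ times the probability that $k$ independent indices, drawn with probabilities proportional to the $g_i$, are distinct. Now $1\le g_i\le2+2|v_i|$, so $\sum_ig_i\ge\ell$ and $\sum_ig_i^2\le16\ell$. The probability of a repetition is thus at most $\binom k2\cdot16/\ell\le1/2$. □

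Both adversaries below start with $F=1$ and add positive multiples of the $W_v$ as the algorithm runs. They answer each round from the current $F$, and we check that the answers are valid for the final $F$. If the algorithm takes $T$ rounds, its output is treated as the only query of an extra round $T+1$. We may assume that $T+1\le k^2\le 2^{2L}$, since otherwise there is nothing to prove.

**The selection oracle.** Let $\kappa=2^{-5L}$. At the start of a round, let $U$ be the span of the points selected so far. For each submitted point $q\notin U$, let $v$ be the unit vector along the component of $q$ orthogonal to $U$, and add
$$\kappa2^{-k}(W_v+W_{-v})$$
to $F$. Then select, using the exact values of the current $F$.

At most $2^{3L+1}$ terms are ever added. A term added after a point has been selected has value at most $\kappa$ at that point. So the value of $F\ge1$ at a selected point later grows by at most $2^{1-2L}\le\delta$, while the values at rejected points can only grow. Hence every answer is valid for the final $F$: let $\tilde F$ be the announced value at the selected point, and the final value at the others. The same count gives $F(p)\le2$.

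The selected points give rise to at most $T+1$ orthonormal vectors $v$, and the output $x$ lies in their span. Since $|x|=1$, one of them has $|\langle v,x\rangle|\ge\xi$, where $\xi=(T+1)^{-1/2}$. By Lemma 4,
$$F(x)\ge\frac\kappa2\Big(1+\frac\xi2\Big)^k\ge2^{k\xi/2-5L-1}.$$
With (3), this gives $k\xi/2\le6L+2\le8L$. So we have

**Theorem 4** *Let $\ell\ge16k^2$ and $L\ge\max\{1,\log k\}$. An algorithm that achieves (3) with at most $2^L$ selection queries per round, of tolerance at least $2^{-L}$, needs at least $(k/16L)^2-1$ rounds.*

**The value oracle.** The argument above fails when all values are revealed, since the queries of one round may span the whole space. The algorithm also learns about points that it has not queried, because an upper bound on our estimators at some points gives an upper bound at their averages. The adversary must therefore anticipate averages.

Let $\eta=27L/k$, and assume that $\eta\le1/2$. Put
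$$\tau=\lceil\eta^{-2/3}\rceil\le2\eta^{-2/3},\qquad m=3\tau\eta .$$
Add empty rounds at the end, so that the total number of rounds is $J\tau$, where $J=\lceil(T+1)/\tau\rceil$.

Suppose that a query $q$ receives the answer $\tilde F(q)\ge1$, and let $\lambda=\tilde F(q)^{-1/k}$. We define its *record* to be the pair $(w,\gamma)=(\lambda q,\,2-2\lambda)$. Then $|w|\le1$, $0\le\gamma\le2$, and
$$2+\langle v,w\rangle-\gamma=\lambda\,(2+\langle v,q\rangle). \tag{4}$$
We regard the origin as having been queried in round 0, with answer 1 and record $(0,0)$. There are at most $2^{4L}$ records in all. Let $R_t$ be the convex hull of the records of rounds $0,\dots,t$. For $|v|\le1$, define
$$h_t(v)=\max_{(w,\gamma)\in R_t}\big(\langle v,w\rangle-\gamma\big)\ \in[0,1].$$

For $s\in\{1,\tau\}$, to *guard $v$ with slack $s$ after round $t$* means to add
$$2^{-8Ls}\;\frac{W_v}{(2+h_t(v))^k}$$
to $F$. By (4) and Lemma 4, this raises $F$ at each query $q$ of rounds $0,\dots,t$ by at most $2^{-8Ls}\tilde F(q)$. On the other hand, every later query has an answer at least as large as the added term, so
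$$\lambda\,\frac{2+\langle v,q\rangle}{2+h_t(v)}\le2^{(8Ls+1)/k}\le1+\frac{s\eta}3 . \tag{5}$$
Here we used $9Ls/k=s\eta/3\le1$. By (4) and (5), and since $2+h_t(v)\le3$,
$$h_{t'}(v)\le h_t(v)+s\eta\qquad\text{for all }t'\ge t. \tag{6}$$

The adversary follows two rules.

*Rule 1.* When the queries of round $t+1$ arrive, it finds, for each query $q$, a vector $v$ in the unit ball that maximizes $(2+\langle v,q\rangle)/(2+h_t(v))$. It guards these vectors with slack 1 after round $t$, and then answers.

By the maximality, (5) holds with $s=1$ for this query and *every* $v$ in the unit ball. Hence
$$h_{t+1}(v)\le h_t(v)+\eta\qquad\text{for all }|v|\le1. \tag{7}$$

*Rule 2.* Let $t$ be a positive multiple of $\tau$. After round $t$, the adversary considers every average $(w',\gamma')$ of $\tau$ records, with repetitions allowed. It finds $(w,\gamma)\in R_{t-\tau}$ minimizing $G(w'-w)+\gamma$, where
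$$G(d)=\max_{|v|\le1}\Big(\langle v,d\rangle-\frac m2|v|^2\Big).$$
The function $G$ is convex and differentiable, with gradient $d/\max\{m,|d|\}$. The adversary guards the gradient at $d=w'-w$ with slack $\tau$ after round $t$.

The weights $2^{-8Ls}$ of all the guards sum to at most
$$2^{3L}\cdot2^{-8L}+2^{2L}\cdot2^{4L\tau}\cdot2^{-8L\tau}\le2^{-L}\le\delta .$$
So the final estimator satisfies $\tilde F(q)\le F(q)\le(1+2^{-L})\tilde F(q)$ at every query. Thus all the answers are valid, and $F(p)\le2$.

Let $(z,\gamma_z)$ be the record of the output. By (3), the answer to it is at most $2^{L+1}$, so its $\lambda$ is at least $1-2L/k$. Hence
$$\gamma_z\le\eta,\qquad|z|\ge1-\eta/2 .$$
We follow the output backwards in time, by means of
$$\Delta_t=\min_{(w,\gamma)\in R_t}\big(|z-w|^2+\gamma^2\big).$$

**Lemma 5** *If $t\le J\tau$ is a positive multiple of $\tau$, then $\Delta_{t-\tau}\le\Delta_t+5/\tau+2m^2$.*

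PROOF. Every record has squared length at most 5. By Fact 3, some average $(w',\gamma')$ of $\tau$ records from rounds $0,\dots,t$ satisfies
$$|z-w'|^2+\gamma'^2\le\Delta_t+5/\tau .$$
Let $(w,\gamma)\in R_{t-\tau}$ be the pair that Rule 2 finds for this average. Put $d=w'-w$, $\nu=\max\{m,|d|\}$ and $v=d/\nu$, so that $v$ is the guarded vector. The first-order condition for the minimum in Rule 2 says that
$$h_{t-\tau}(v)=\langle v,w\rangle-\gamma .$$
By (7), then,
$$\langle v,w'\rangle-\gamma'\le h_t(v)\le\langle v,w\rangle-\gamma+\tau\eta .$$
Since $\langle v,d\rangle\ge0$, this gives $\gamma-\gamma'\le m$. Since $\gamma\ge0$,
$$\gamma^2\le\gamma'^2+2\gamma(\gamma-\gamma')\le\gamma'^2+2\gamma m. \tag{8}$$

Next, (6) gives $\langle v,z\rangle-\gamma_z\le h_t(v)+\tau\eta$. Hence $\langle v,z-w\rangle\le\gamma_z+2\tau\eta-\gamma\le m-\gamma$, and
$$|z-w|^2=|z-w'|^2+2\nu\langle v,z-w\rangle-|d|^2\le|z-w'|^2+2\nu(m-\gamma)-|d|^2. \tag{9}$$
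Add (8) and (9), and use $\nu\ge m$. We find that $|z-w|^2+\gamma^2$ exceeds $|z-w'|^2+\gamma'^2$ by at most $2\nu m-|d|^2$. This is at most $2m^2$ if $\nu=m$, and at most $m^2$ if $\nu=|d|$. □

Now $\Delta_0=|z|^2\ge9/16$ and $\Delta_{J\tau}\le\gamma_z^2\le1/4$. Also
$$5/\tau+2m^2=5/\tau+18\tau^2\eta^2\le77\eta^{2/3}.$$
So Lemma 5 gives $J\ge\eta^{-2/3}/308$. Since $T+1>(J-1)\tau$, we conclude with

**Theorem 5** *Let $\ell\ge16k^2$ and $L\ge\max\{1,\log k\}$, and let $k/L$ exceed a sufficiently large absolute constant. An algorithm that achieves (3) with at most $2^L$ value queries per round, of tolerance at least $2^{-L}$, needs $\Omega((k/L)^{4/3})$ rounds.*

Some lower bound on $\ell$ is needed in Theorems 4 and 5, since one can always fix one group per round.

## 7 Conclusions and Open Problems

Positivity alone carries the method of conditional probabilities into NC for polylogarithmic degree, and by Theorem 2 no black-box method goes further. Up to logarithmic factors, the number of rounds is linear in the degree for packing estimators, under all three oracles. For minimax estimators with enough groups, it is quadratic under the selection oracle.

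The main gap concerns minimax estimators under the two stronger oracles. With the value oracle we have shown only that the exponent of $k$ lies between $4/3$ and 2. We believe that it is 2. The loss comes from the term $5/\tau$ in Lemma 5, which charges the largest possible sampling error in every period of $\tau$ rounds. With exact values we know only that the exponent lies between 1 and 2, and it would be interesting to know whether exact arithmetic helps.

A second question is what extra information about $F$ removes the dependence on the degree. The estimators in Section 6 are sums of polynomials $S_k$ whose coefficients are hidden from the algorithm. Is there an NC algorithm, for every degree, when a positive estimator is given by a polynomial-size monotone arithmetic circuit?
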